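\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Rigidity of Linear Architectures for Policy Iteration:\\
A Characterization of the Linear Quadratic Regulator}
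\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for least-squares policy iteration on the Linear Quadratic Regulator (LQR) rest on the linear architecture assumption: one finite set of features spans the $Q$-function of every policy that the algorithm can produce. We ask which other control problems have this property. Consider a noiseless analytic system with a controllable linearization, and features that can match every quadratic form to leading order. We prove that the assumption can hold near the equilibrium if and only if the problem is LQR after a change of variables and a potential-based shaping of the cost. For every other problem, satisfying the assumption up to Taylor order $m$ takes $\Theta(m^n)$ features, where $n$ is the state dimension. For generic problems we find the exact minimum, and a polynomial basis attains it. We also prove two rigidity theorems for stochastic systems. One of them shows that, under regularity conditions, a Bellman complete extension of the quadratic features is either quadratic in the action or makes the problem a linear MDP.
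\end{abstract}

\section{Introduction}

Least-squares policy iteration (LSPI) \cite{lagoudakis} fits the $Q$-function of the current policy by a linear combination of known features, and then acts greedily with respect to the fit. Krauth, Tu, and Recht \cite{krauth} proved finite-time guarantees for LSPI on the Linear Quadratic Regulator (LQR). Their work belongs to a program that treats LQR as a model problem for reinforcement learning (RL) in continuous control. The argument starts from the \emph{linear architecture} assumption, which holds because quadratic functions have linear greedy policies and linear policies have quadratic $Q$-functions. How far such an analysis reaches depends on which other control problems admit a closed family of this kind. The same question faces the theory of linear Bellman completeness \cite{zanette,golowich,wu,mhammedi}, whose standard examples are linear Markov decision processes (MDPs) and LQR. One might hope that well designed or learned features bring nonlinear systems within its scope.

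In this paper, we show that this hope fails as soon as the features are expressive enough to search over feedback gains. Our main theorem concerns noiseless analytic systems near an equilibrium. Either the problem is LQR in other coordinates, and $\binom{n+d+1}{2}$ features suffice, or policy iteration generates \emph{every} polynomial in an infinite arithmetic progression of degrees. Here $n$ and $d$ are the state and input dimensions. For a generic problem every degree appears. Features designed with full knowledge of the system then cannot improve on a polynomial basis by even one dimension.

We then turn to process noise of fixed size. For additive Gaussian noise, among other kernels, we show that a sufficiently expressive linear architecture with $d\ge2$ is quadratic in a suitable action coordinate, with curvature independent of the state. Finally, we consider adding features to the quadratic ones while keeping Bellman completeness. A single feature that is not quadratic in the action forces a linear MDP. With additive Gaussian noise and controllability, no feature can be added at all, and the system must be linear.

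\section{Main Results}

We consider a controlled process with state $x\in\R^n$, input $u\in\R^d$, stage cost $c(x,u)$, and transition kernel $P(\cdot\,|\,x,u)$. The main example is
\begin{align}
x_{t+1}=F(x_t,u_t)+w_t\:. \label{eq:dyn}
\end{align}
Write $z=(x,u)$, $(PV)(z)=\E[V(x')\,|\,z]$, and $(P_\pi Q)(z)=\E[Q(x',\pi(x'))\,|\,z]$, where $x'$ is the next state. The relative $Q$-function of a policy $\pi$ solves
\begin{align}
\lambda+Q=c+P_\pi Q \label{eq:bellman}
\end{align}
for a constant $\lambda$. An \emph{architecture} $\cQ$ is the linear span of finitely many features. We write $\pi_Q(x)$ for the minimizer of $Q(x,\cdot)$.

\paragraph{Notation.}
Analytic means real analytic. The symbol $O_j$ denotes an analytic function that is $O(\norm{z}^j)$ at the origin. A form is a homogeneous polynomial, and $\cH_j$ is the space of forms of degree $j$ in $x$, of dimension $\binom{n+j-1}{j}$. The leading form of a function is its lowest nonzero Taylor term. A matrix is stable if its spectral radius is less than one.

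\subsection{Feature Complexity Near an Equilibrium}

Let $w_t=0$, and let $F$ and $c$ be analytic near the origin with
\begin{align*}
F(z)=Ax+Bu+O_2\:,\qquad c(z)=x^\T Sx+u^\T Ru+O_3\:.
\end{align*}
We assume that $(A,B)$ is controllable and that $S,R\succ0$. Let $K_\star$ and $z^\T M_\star z$ be the optimal gain and $Q$-function of the LQR problem $(A,B,S,R)$. In this subsection all functions are germs at the origin. If $Q=z^\T Mz+O_3$ with $M$ near $M_\star$, the local minimizer $\pi_Q$ is an analytic stabilizing policy. Its total cost $Q^{\pi_Q}$ is analytic and solves \eqref{eq:bellman} with $\lambda=0$.

\begin{defn}\label{def:arch}
An architecture $\cQ$ of $O_2$ functions is \emph{rich} if every quadratic form in $z$ is the quadratic part of some member of $\cQ$. It is \emph{$m$-accurate} if
\begin{align*}
Q^{\pi_Q}\in\cQ+O_{m+1}
\end{align*}
for all $Q\in\cQ$ whose quadratic part lies in some neighborhood of $M_\star$. It is \emph{exact} if this holds with no error term. We let $k_m$ be the least dimension of a rich $m$-accurate architecture.
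\end{defn}

The features may depend on $F$ and $c$ in any way. Some condition like richness is necessary, since otherwise the optimal $Q$-function alone would do. Features with constant or linear terms are covered by passing to the subspace of $O_2$ functions. The quadratic features of \cite{krauth} give $k_2=\binom{n+d+1}{2}$.

\begin{defn}\label{def:lq}
The problem $(F,c)$ is \emph{LQ to order $m$} if there are analytic functions $y(x)=x+O_2$, $v(x,u)=u+O_2$, and $a(x)=O_3$ such that
\begin{align*}
y\circ F=Ay+Bv+O_m\:,\qquad c=y^\T Sy+v^\T Rv+a-a\circ F+O_{m+1}\:.
\end{align*}
It is \emph{LQ} if this holds with no error terms.
\end{defn}

The term $a-a\circ F$ is potential-based shaping \cite{ng}. It telescopes along trajectories and changes no decision. With these definitions we can state our main result.

\begin{thm}\label{thm:main}
Let $m\geq3$. The following statements hold.
\begin{enumerate}[(i)]
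\item A rich exact architecture exists if and only if the problem is LQ.
\item We have $k_m=k_2$ if and only if the problem is LQ to order $m$.
\item If the problem is not LQ to order $p+2\le m$, then for some $s\in\{1,\dots,p\}$,
\begin{align*}
\sum_{\substack{3\le j\le m\\ j\equiv2\ (\mathrm{mod}\ s)}}\binom{n+j-1}{j}\;\le\;k_m-k_2\;\le\;\sum_{j=3}^m\binom{n+j-1}{j}\:.
\end{align*}
\end{enumerate}
\end{thm}

Thus $k_m$ is either constant or of order $m^n$, and no intermediate growth occurs. The two bounds coincide when $p=1$, which is the generic case.

\begin{cor}\label{cor:generic}
Let $d\le n$ and fix $(A,B,S,R)$. Unless the pair formed by the quadratic terms of $F$ and the cubic terms of $c$ lies in a certain proper linear subspace, we have for every $m\ge2$:
\begin{align*}
k_m=\binom{n+d+1}{2}+\binom{n+m}{n}-\binom{n+2}{2}\:.
\end{align*}
\end{cor}

For example, with $n=10$ and $d=3$, LQR needs $91$ features at every order. An arbitrarily small generic perturbation needs exactly $8033$ at order six.

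The lower bounds also apply under Bellman completeness. Suppose that $c+P\min_uQ\in\cQ+O_{m+1}$ for the functions $Q$ in Definition~\ref{def:arch}. Differentiating in $Q$ shows that $P_{\pi_Q}$ preserves $\cQ+O_{m+1}$. This space therefore contains $c$ and $(I-P_{\pi_Q})^{-1}c$, so $\cQ$ is $m$-accurate.

The obstruction persists under small noise, as a lower bound on the Bellman error.

\begin{cor}\label{cor:noise}
Let $\cQ$ be rich with $\dim\cQ<k_m$. Consider \eqref{eq:dyn} with noise $\sigma w$, where $w$ has a fixed law and $\norm{w}\le1$. There are greedy policies $\pi$ of $\cQ$, with gains arbitrarily close to $K_\star$, such that for every bounded set $\cQ_0\subset\cQ$,
\begin{align*}
\liminf_{\sigma\to0}\;\sigma^{-m}\inf_{Q\in\cQ_0,\,\lambda\in\R}\;\sup_{\norm{z}\le\sigma}\big|(\lambda+Q-c-P_\pi Q)(z)\big|>0\:.
\end{align*}
\end{cor}

The proofs are given in Appendix~\ref{sec:noiseless}. Since policy iteration is Newton's method, accuracy confines all Bellman residuals to one linear space (Appendix~\ref{sec:residual}). Controllability then gives an alternative in each degree. Either the architecture contains every form of that degree in the next state, or the terms of that degree can be removed by a change of variables.

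\subsection{Linear Architectures under Process Noise}

For noise of fixed size there is no equilibrium to expand around, and we work on all of $\R^n\times\R^d$. Suppose that each $P(\cdot\,|\,z)$ has finite moments of all orders. We call $P$ \emph{injective} if $PV=0$ implies $V=0$ for continuous $V$ of polynomial growth.

The kernel of \eqref{eq:dyn} with $w_t\sim\mathcal N(0,\sigma_w^2I)$, $\sigma_w>0$, is injective whenever the range of $F$ has an interior point. Indeed, the Gaussian convolution of $V$ is analytic, and Gaussian convolution is injective on tempered distributions. A linear MDP \cite{jin} is the opposite extreme, since its kernel has finite rank.

\begin{assume}\label{ass:noise}
The architecture $\cQ$ consists of analytic functions of polynomial growth and contains the constants. There is a $Q_\star\in\cQ$ with a neighborhood $\Omega$ such that:
\begin{enumerate}[(a)]
\item For $Q\in\Omega$, the minimizer $\pi_Q(x)$ is continuous in $(x,Q)$, is bounded by a fixed polynomial in $\norm{x}$, and satisfies $\nabla_u^2Q(x,\pi_Q(x))\succ0$.
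\item For $Q\in\Omega$, equation \eqref{eq:bellman} with $\pi=\pi_Q$ has a solution in $\cQ$. For $\pi=\pi_{Q_\star}$, the solutions in $\cQ$ are $Q_\star$ plus constants.
\item For some three points $z_i=(x_i,\pi_{Q_\star}(x_i))$, the linear map
\begin{align*}
Q\mapsto\big(\nabla_u^2Q(z_1),\nabla_uQ(z_1),\nabla_uQ(z_2),\nabla_uQ(z_3)\big)
\end{align*}
attains every symmetric matrix and triple of vectors.
\end{enumerate}
\end{assume}

Part (b) is the linear architecture assumption, required only near the optimum. Part (a) holds if $Q_\star$ is uniformly strongly convex in $u$ and the features have bounded Hessians in $u$. Part (c) plays the role of richness. It holds, for instance, if $n\ge3$ and $\cQ$ contains the quadratic forms.

\begin{thm}\label{thm:noise}
Let $d\ge2$, let $P$ be injective, and let Assumption~\ref{ass:noise} hold. For every $x_0$ in a dense open set there is an analytic change of action $v=v(x,u)$ near $(x_0,\pi_{Q_\star}(x_0))$ in which every $Q\in\cQ$ has the form
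\begin{align}
Q=a_Q(x)+2b_Q(x)^\T v+v^\T H_Qv\:, \label{eq:lqform}
\end{align}
where the matrix $H_Q$ is constant.
\end{thm}

Greedy policies are therefore linear in finitely many state features, $v=-H_Q^{-1}b_Q(x)$, and the improvement step is the Schur complement step of LQR. The theorem describes the $Q$-functions and not the kernel. Its hypotheses also allow, for example, linear systems with multiplicative noise.

The proof, in Appendix~\ref{sec:noisy}, uses the kernel only to show that the functions $\min_uQ$ span a finite-dimensional space. That property is not enough when $d=1$. If $g$ is the Legendre transform of $p^2+p^4$ and $b$ is affine, then $\min_u[\eta g(u)+b(x)u]=-b^2/\eta-b^4/\eta^3$, which cannot arise from \eqref{eq:lqform}.

\subsection{Extending the Quadratic Features}

The most direct way to handle a nonlinear system is to keep the quadratic features and add more. Here we can allow $d=1$ and kernels that are not injective. We call $\cQ$ \emph{Bellman complete} if $c+P\min_uQ\in\cQ$ for every $Q\in\cQ$ that is uniformly strongly convex in $u$.

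\begin{thm}\label{thm:extend}
Let $\cQ$ be a Bellman complete architecture that contains all polynomials of degree at most two. Suppose its members are analytic, have polynomial growth, and have bounded Hessians in $u$.
\begin{enumerate}[(i)]
\item Suppose that each $P(\cdot\,|\,z)$ has a density and a finite exponential moment. Then either every $Q\in\cQ$ is a polynomial of degree at most two in $u$, or the problem is a linear MDP: $c\in\cQ$ and $P(\cdot\,|\,z)=\sum_i\phi_i(z)\mu_i$ for a basis $\{\phi_i\}$ of $\cQ$ and fixed measures $\mu_i$.
\item Suppose that the dynamics are \eqref{eq:dyn} with $w_t\sim\mathcal N(0,\sigma_w^2I)$, $\sigma_w>0$, and that $F$ is $C^1$ with $(D_xF,D_uF)$ controllable at some point. Then $F$ is affine, $c$ is a polynomial of degree at most two, and $\cQ$ contains only such polynomials.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{sec:extend}.

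\section{Related Work}

For LQR, approximate policy iteration was studied by Bradtke \cite{bradtke} in the noiseless case and by Krauth et al.\ \cite{krauth} with noise. For general features, Zanette et al.\ \cite{zanette} gave sample-efficient learning under low inherent Bellman error. Computationally efficient methods have since been developed under linear Bellman completeness \cite{golowich,wu,mhammedi} and under linear $Q^\pi$-realizability \cite{ke}. Several of these concern deterministic dynamics. These works take the closure property as a hypothesis, whereas we ask when it can hold.

The closest structural result in RL is due to Weisz, Gy\"orgy, and Szepesv\'ari \cite{weisz}. They show that if the $Q$-functions of \emph{all} policies are linear, then skipping states where the actions are nearly equivalent leaves an approximately linear MDP. That hypothesis excludes LQR itself, since nonlinear policies have non-quadratic values. Golowich and Moitra \cite{golowich} exploit the fact that completeness makes many further functions have linear backups, and the proof of Theorem~\ref{thm:extend} begins with an observation of this kind. We know of no earlier characterization of LQR by a closure property, and of no earlier determination of $k_m$.

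In control, Heeg and Worthmann \cite{heeg} prove that an exact linear time-invariant Koopman model containing the state coordinates forces an affine system, under a controllability condition. Shang et al.\ \cite{shang} characterize the discrete-time systems with linear Koopman embeddings. The last step in the proof of Theorem~\ref{thm:extend}(ii) is an argument of the same type. Those results start from linear lifted dynamics, while ours start from the $Q$-functions. The upper bound in Theorem~\ref{thm:main} reflects the power series method of Al'brekht \cite{albrekht}. Removing nonlinear terms degree by degree is the normal form method, developed for control systems by Kang and Krener \cite{kang}.

Finally, we use several classical ideas. The view of policy iteration as Newton's method is from \cite{hewer,puterman}. The phenomenon that quadratic Hamiltonians and one nonlinear term generate all polynomials is known in quantum control \cite{lloyd}, and it motivated Theorem~\ref{thm:main}(iii). Producing monomials by differentiating in the weights is a device from \cite{leshno}. The cubic form identity in Appendix~\ref{sec:noisy} is the one that characterizes quadrics in affine differential geometry \cite{nomizu}.

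\section{Conclusion}

We showed that, for rich features and noiseless analytic systems near a controllable equilibrium, the linear architecture assumption characterizes LQR. We also determined how many features it takes to satisfy the assumption approximately, and proved rigidity under process noise. These results concern representation. They do not say that LSPI performs poorly on nonlinear systems, but an analysis of it with such features must account for misspecification. Two questions remain open. The first is the analogue of Theorem~\ref{thm:main}(iii) for uniform error on a fixed domain. The second is a classification for $d=1$ in the setting of Theorem~\ref{thm:noise}.

\appendix

\section{Analysis for the Bellman Residual}\label{sec:residual}

The linear architecture assumption says that the Newton equation for the Bellman residual can be solved inside $\cQ$. The following lemma turns this into a linear constraint on the residual.

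\begin{lem}\label{lem:newton}
Let $\cR$ map a neighborhood of $\theta_\star\in\R^k$ to real functions on a set $Z$, with $\theta\mapsto\cR(\theta)(z)$ of class $C^1$ for each $z\in Z$. Suppose that $\cR(\theta_\star)=0$, that $D\cR(\theta_\star)$ is injective, and that $\cR(\theta)\in\range D\cR(\theta)$ for all $\theta$. Then $\cR(\theta)\in\cC:=\range D\cR(\theta_\star)$ for all $\theta$ near $\theta_\star$.
\end{lem}
\begin{proof}
Choose $z_1,\dots,z_k$ so that evaluation at these points is an isomorphism $\cC\to\R^k$, and let $\iota$ be its inverse. By the inverse function theorem, $s=(\cR(\theta)(z_i))_{i\le k}$ is a $C^1$ coordinate near $\theta_\star$ that ranges over a ball centered at zero. Fix $z\in Z$ and put $g(s)=\cR(\theta(s))(z)-\iota(s)(z)$. Then $g(0)=0$ and $Dg(0)=0$.

Write $\cR(\theta)=D\cR(\theta)\Delta$. Evaluating at the $z_i$ shows that $\Delta$ is the vector $s$ in the new coordinate. Evaluating at $z$ then gives $g(s)=Dg(s)s$. Hence $g(ts)/t$ is constant for $t\in(0,1]$, and letting $t\to0$ gives $g(s)=0$.
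\end{proof}

\section{Analysis for Noiseless Systems}\label{sec:noiseless}

Fix a rich $m$-accurate architecture $\cQ$. Until Section~\ref{sec:finish} we identify scalar functions that differ by $O_{m+1}$, which can only lower $\dim\cQ$. Put $F_0=[A\;\;B]$, $L_K=A+BK$, and $f_\pi(x)=F(x,\pi(x))$.

Let $\pi=Kx+O_2$ with $L_K$ stable. The operators $I-P_\pi$ and $W\mapsto W-W\circ f_\pi$ act on leading forms by
\begin{align*}
q\mapsto q-q\circ\left(\begin{bmatrix}I\\K\end{bmatrix}F_0\right)\:,\qquad p\mapsto p-p\circ L_K\:.
\end{align*}
Both matrices are stable. So both operators are bijections on $O_2$ functions, and they preserve the order of vanishing.

Define $\cR(Q)=Q-c-(\min_uQ)\circ F$. Its Taylor coefficients are rational functions of those of $Q$. By the envelope theorem and \eqref{eq:bellman},
\begin{align}
D\cR(Q)=I-P_{\pi_Q}\:,\qquad \cR(Q)=(I-P_{\pi_Q})(Q-Q^{\pi_Q})\:. \label{eq:newton}
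\end{align}

We first find a zero of $\cR$ in $\cQ$. Take $Q\in\cQ$ with quadratic part $M_\star$, so that $\cR(Q)=O_3$. If $\cR(Q)=O_j$ with $j\geq3$, then $Q':=Q^{\pi_Q}=Q+O_j$ by \eqref{eq:newton}. Thus $\nabla_uQ'(x,\pi_Q(x))=O_{j-1}$, and
\begin{align*}
\cR(Q')=\big(Q'(\cdot,\pi_Q(\cdot))-\min_uQ'\big)\circ F=O_{2j-2}\:.
\end{align*}
After finitely many steps we reach $Q_\star\in\cQ$ with quadratic part $M_\star$ and $\cR(Q_\star)=0$. Write $\pi_\star=\pi_{Q_\star}$ and $\cC=(I-P_{\pi_\star})\cQ$. Define two spaces of $O_2$ functions of $x$:
\begin{align*}
\cW=\{W:W\circ F\in\cQ\}\:,\qquad\cY=\{Y:Y\circ F\in\cC\}\:.
\end{align*}

\begin{prop}\label{prop:closure}
Let $Q\in\cQ$ be near $Q_\star$, let $\pi=\pi_Q$, and let $Q_1,Q_2\in\cQ$. Then:
\begin{enumerate}[(i)]
\item $W\mapsto W-W\circ f_\pi$ maps $\cW$ onto $\cY$.
\item $Q_1(x,\pi(x))-Q_1(x,\pi_\star(x))$ belongs to $\cY$.
\item $b_1^\T H^{-1}b_2\in\cY$, where $b_i=\nabla_uQ_i(x,\pi(x))$ and $H=\nabla_u^2Q(x,\pi(x))$.
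\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:newton}, Lemma~\ref{lem:newton} applies with $Z$ indexing the Taylor coefficients. So $\cR$ takes values in $\cC$ near $Q_\star$, and so do its derivatives. By dimension, $(I-P_\pi)\cQ=\cC$. Part (i) follows because $(I-P_\pi)(W\circ F)=(W-W\circ f_\pi)\circ F$. Part (ii) says that $(P_\pi-P_{\pi_\star})Q_1\in\cC$. Part (iii) follows from $D^2\cR(Q)[Q_1,Q_2]=(b_1^\T H^{-1}b_2)\circ F$.
\end{proof}

\subsection{Full Degrees}

For $2\le j\le m$, let $\cW_j\subset\cH_j$ consist of the degree $j$ terms of those members of $\cW$ that are $O_j$. Define $\cY_j$ in the same way. By richness, the gains of the policies in Proposition~\ref{prop:closure} fill a neighborhood of $K_\star$. For these gains, part (i) gives
\begin{align}
\{p-p\circ L_K:p\in\cW_j\}=\cY_j\:. \label{eq:graded}
\end{align}
The inclusion $\subset$ is a polynomial identity in $K$, so it holds for every $K$. By dimension, equality holds for every stabilizing $K$. We call the degree $j$ \emph{full} if $\cW_j=\cH_j$, or equivalently if $\cY_j=\cH_j$.

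Heymann's lemma \cite{heymann} states that for controllable $(A,B)$ there are a gain $K$ and a vector $\beta$ such that $(A+BK,B\beta)$ is controllable. By the controller canonical form, we may therefore choose linear state coordinates such that, for every linear form $\ell$, the map
\begin{align*}
L^\ell x=(x_2,\dots,x_n,\ell(x))
\end{align*}
equals $L_K$ for some $K$. The map $L^0$ is nilpotent.

\begin{lem}\label{lem:full}
Suppose that $j$ is not full. Then:
\begin{enumerate}[(i)]
\item If $1\le i\le j$ and $b\in\cH_{j-i}$ satisfies $b\,\cH_i\subset\cY_j$, then $b=0$.
\item If $\ell=\sum_i\ell_ix_i$ has $\ell_1\ell_n\neq0$, then no nonzero element of $\cY_j$ is divisible by $\ell^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For $p\in\cW_j$, expand $p(x_2,\dots,x_n,\tau)=\sum_kb_k(x)\tau^k$. By \eqref{eq:graded}, the form $p\circ L^\ell-p\circ L^0=\sum_{k\ge1}b_k\ell^k$ lies in $\cY_j$ for all $\ell$. Scaling $\ell$ separates the terms, and the powers $\ell^k$ span $\cH_k$. Hence
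\begin{align}
b_k\cH_k\subset\cY_j\qquad\text{for all }k\ge1\:. \label{eq:ideal}
\end{align}

(i) Take a counterexample $b$ with $i$ maximal. By \eqref{eq:ideal}, every $p\in\cW_j$ has degree at most $i$ in $x_n$. Since $j$ is not full, $b$ is not constant. Let $x_s$ be the last variable on which it depends, and put $q=x_s^ib\in\cY_j$. Applying \eqref{eq:graded} with $L^0$ gives
\begin{align*}
p:=\sum_{t\ge0}q\circ(L^0)^t\in\cW_j\:.
\end{align*}
The terms with $t<n-s$ do not involve $x_n$. Those with $t>n-s$ vanish, because $x_s$ divides $q$. The term with $t=n-s$ has degree at least $i+1$ in $x_n$. This is a contradiction.

(ii) By (i) and \eqref{eq:ideal}, no $p\in\cW_j$ depends on $x_n$. Also $p\circ L^0$ does not depend on $x_1$. So $\partial_1\partial_n$ annihilates $\cY_j$. If $q=\ell^sb$ with $s\ge2$ and $\ell\nmid b$, then
\begin{align*}
\partial_1\partial_nq\equiv s(s-1)\ell_1\ell_n\,\ell^{s-2}b\pmod{\ell^{s-1}}\:,
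\end{align*}
which is nonzero.
\end{proof}

\begin{lem}\label{lem:semigroup}
If $i$ and $j$ are full and $i+j-2\le m$, then $i+j-2$ is full.
\end{lem}
\begin{proof}
By controllability, $\det L_K$ is a nonzero polynomial in $K$. So we may choose $Q$ in Proposition~\ref{prop:closure} with $L_K$ invertible. Take $Q_1=W_1\circ F$ and $Q_2=W_2\circ F$, where $W_1,W_2\in\cW$ have leading forms $(\xi^\T x)^i$ and $(\xi^\T x)^j$. Part (iii) gives
\begin{align*}
\big(\xi^\T BH(0)^{-1}B^\T\xi\big)\,(\xi^\T L_Kx)^{i+j-2}\in\cY_{i+j-2}\:.
\end{align*}
The first factor is positive for a dense set of $\xi$, and the corresponding powers span $\cH_{i+j-2}$.
\end{proof}

\subsection{Normal Forms}

A change of variables $\Psi=(y,v)$ as in Definition~\ref{def:lq} preserves richness, accuracy, and all leading forms. We say that $\cQ$ is in \emph{normal form to order $j$} if every $Q\in\cQ$ can be written as
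\begin{align*}
Q=z^\T Mz+a(x)+O_{j+1}\:,\qquad a=O_3\:.
\end{align*}

\begin{prop}\label{prop:normal}
Let $m'\le m$, and suppose that no degree in $\{3,\dots,m'\}$ is full. Then a change of variables puts $\cQ$ in normal form to order $m'$.
\end{prop}
\begin{proof}
Normal form to order two is automatic. Assume normal form to order $j-1$, where $3\le j\le m'$. Then each $Q\in\cQ$ is
\begin{align*}
Q=z^\T Mz+a(x)+r(z)+O_{j+1}\:,
\end{align*}
where $r$ is a form of degree $j$ with $r(x,0)=0$, and $M,a,r$ depend linearly on $Q$. In particular, greedy policies satisfy $\pi=Kx+O_{j-1}$.

\emph{Step 1: $r$ depends only on the blocks $M_{uu}$ and $M_{ux}$.}
Suppose both blocks vanish. Proposition~\ref{prop:closure}(ii) gives $r(x,Kx)-r(x,K_\star x)\in\cY_j$ for $K$ near $K_\star$, and hence for all $K$. Differentiate in the direction $x\mapsto e\,\ell(x)$, with $e\in\R^d$. We get $\ell(x)\,e^\T\nabla_ur(x,Kx)\in\cY_j$ for all $\ell$. By Lemma~\ref{lem:full}(i), $\nabla_ur=0$, so $r=0$. We may therefore write $r=r_M$.

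\emph{Step 2: a constraint on rank one matrices.}
Choose $Q_M\in\cQ$ with quadratic part $M$, linearly in $M$. Let $a_M$ be its term $a$, and put $Z_M(x)=Q_M(x,\pi_\star(x))-a_M(x)$. Let $\pi$ be a policy as in Proposition~\ref{prop:closure}, with gain $K$. Let $M=\xi\xi^\T$ with $\xi=(-K^\T\eta,\eta)$. On the graph of $\pi$ we have $z^\T Mz=O_{2j-2}$, and $2j-2\ge j+1$. Proposition~\ref{prop:closure}(ii) gives
\begin{align*}
r_M(x,Kx)-Z_M(x)\in\cY+O_{j+1}\:.
\end{align*}
Modulo $O_{j+1}$, the intersection of $\cY$ with $\cH_j$ is $\cY_j$. So there is a linear projection $\Pi$ onto $\cH_j$ that kills $O_{j+1}$ and maps $\cY$ into $\cY_j$. Put $\tilde r_M=r_M-\Pi Z_M$. Then
\begin{align}
\tilde r_{\xi\xi^\T}(x,Kx)\in\cY_j\qquad\text{for }\xi=(-K^\T\eta,\eta)\:. \label{eq:rankone}
\end{align}
As a polynomial identity, this holds for all $K$ and $\eta$.

\emph{Step 3: restriction to $\xi^\T z=0$.}
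Write $\xi=(\xi_x,\eta)$. We claim that there is a polynomial $g(\xi,x)$, homogeneous of degree two in $\xi$ and degree $j$ in $x$, such that $\tilde r_{\xi\xi^\T}(z)=g(\xi,x)$ whenever $\xi^\T z=0$ and $\eta_1\ne0$.

Suppose first that $d\ge2$. For $e\perp\eta$, moving $K$ in the direction $e\,\ell$ does not change $\xi$. Differentiating \eqref{eq:rankone} and using Lemma~\ref{lem:full}(i) gives $e^\T\nabla_u\tilde r_{\xi\xi^\T}(x,Kx)=0$. So $\tilde r_{\xi\xi^\T}(x,\cdot)$ is constant on the hyperplane $\{u:\xi^\T z=0\}$. Call its value $g(\xi,x)$. Evaluating at $u=-(\xi_x^\T x/\eta_k)e_k$ shows that $\eta_k^jg$ is a polynomial for $k=1,2$. Since $\eta_1$ and $\eta_2$ are coprime, $g$ is a polynomial. It has the required homogeneity.

Now suppose that $d=1$, and take $\eta=1$. Split the left side of \eqref{eq:rankone} into parts $g_i$ that are homogeneous of degree $i$ in $K$. Each part lies in $\cY_j$. By Step 1, $r_{\xi\xi^\T}$ is affine in $K$, while $\Pi Z_{\xi\xi^\T}$ has degree at most two in $K$. Hence $(Kx)^{i-1}$ divides $g_i$ for $i\ge3$. By Lemma~\ref{lem:full}(ii), these parts vanish for generic $K$, and so for all $K$. Homogenizing $g_0+g_1+g_2$ in $\xi$ proves the claim.

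\emph{Step 4: the change of variables.}
Divide $\tilde r_{\xi\xi^\T}-g$ by $\xi^\T z$ as a polynomial in $u_1$. The remainder vanishes by Step 3. Since $\eta_1$ is coprime to $\xi^\T z$, the quotient is a polynomial, and it is linear in $\xi$. Write it as $2\xi^\T\chi(z)$, where $\chi$ is a vector of forms of degree $j-1$. By linearity in $M$,
\begin{align*}
r_M(z)=2z^\T M\chi(z)+(\text{a function of }x)\:.
\end{align*}
For $z^\T Mz=x_k^2$ we have $r_M=0$, so the first $n$ components of $\chi$ depend only on $x$. Thus $\Psi=z+\chi(z)$ is an allowed change of variables. Since $\Psi^\T M\Psi=z^\T Mz+2z^\T M\chi+O_{j+1}$, it puts $\cQ$ in normal form to order $j$.
\end{proof}

Next we show that coordinates which make the features quadratic also make the dynamics linear.

\begin{prop}\label{prop:linear}
If a rich $m$-accurate architecture is in normal form to order $m$, then $F=F_0z+O_m$ and $c=x^\T Sx+u^\T Ru+a-a\circ F+O_{m+1}$ for some $a(x)=O_3$.
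\end{prop}
\begin{proof}
Greedy policies now satisfy $\pi=Kx+O_m$. Apply Proposition~\ref{prop:closure}(ii) to a $Q_1$ with quadratic part $\norm{u-K_\star x}^2$. We get $\norm{(K-K_\star)x}^2\in\cY$ for $K$ near $K_\star$, and hence $\cH_2\subset\cY$.

Suppose that $F-F_0z$ has a leading form $F_1\ne0$ of degree $j-1$, where $3\le j\le m$. Put $L=L_{K_\star}$. For symmetric $N$, Proposition~\ref{prop:closure}(i) gives $W_N\in\cW$ with
\begin{align}
W_N-W_N\circ f_{\pi_\star}=x^\T(N-L^\T NL)x\:. \label{eq:WN}
\end{align}
Since $f_{\pi_\star}=Lx+O_{j-1}$, we have $W_N=x^\T Nx+\rho_N+O_{j+1}$, where $\rho_N\in\cH_j$ is linear in $N$. The function $W_N\circ F$ is in $\cQ$, so its degree $j$ term does not depend on $u$. By \eqref{eq:WN}, that term equals $\rho_N(x)$ at $u=K_\star x$. Therefore, for all $z$,
\begin{align}
2(F_0z)^\T NF_1(z)+\rho_N(F_0z)=\rho_N(x)\:. \label{eq:cocycle}
\end{align}

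Let $\xi\in\R^n$ be near $e_n$, and put $\ell(x)=-\sum_{k<n}\xi_kx_{k+1}/\xi_n$. Then $L^\ell$ is stable and $\xi^\T L^\ell=0$. In \eqref{eq:cocycle}, take $N=\xi\xi^\T$ and $u=Kx$ with $L_K=L^\ell$. We obtain $\rho_N\circ L^\ell=\rho_N$, so $\rho_N=0$. These matrices $N$ span all symmetric matrices, so $\rho_N=0$ for every $N$. Now \eqref{eq:cocycle} gives $(\xi^\T F_0z)(\xi^\T F_1(z))=0$ for all $\xi$. Controllability makes $F_0$ onto, so $F_1=0$, a contradiction.

Finally, write $Q_\star=z^\T M_\star z+a(x)$. The identity $c=Q_\star-(\min_uQ_\star)\circ F$ and the Riccati equation give the formula for $c$.
\end{proof}

\subsection{Proofs of the Main Statements}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Every $Q^\pi$ has the form $c+V\circ F$ with $V=O_2$. So any architecture that contains $c$ and $p\circ F$ for all $p\in\cH_2\oplus\dots\oplus\cH_m$ is $m$-accurate. The quadratic part of $c$ is positive definite, whereas that of $p\circ F$ vanishes on $\ker F_0\neq\{0\}$. Since $F_0$ is onto, $c$ and $\cH_2\circ F$ contribute $1+\dim\cH_2$ independent quadratic parts. Completing these to a basis gives a rich architecture of dimension $k_2+\sum_{j=3}^m\dim\cH_j$.

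Suppose the problem is LQ to order $m$. Choose $z_0\in\ker F_0$ at which the quadratic part of $c$ equals one, and consider
\begin{align*}
\cQ=\{\Psi^\T M\Psi+(z_0^\T Mz_0)\,a:\ M=M^\T\}\:.
\end{align*}
Its greedy policies are $v=Ky$. Their $Q$-functions are $\Psi^\T M'\Psi+a+O_{m+1}$, where $M'=\mathrm{diag}(S,R)+F_0^\T V_KF_0$ and $V_K$ is the LQR value matrix of $K$. Since $z_0^\T M'z_0=1$, this architecture is $m$-accurate, and its dimension is $k_2$. It is exact if the problem is LQ.

\emph{Lower bounds.} Let $\cQ$ be rich and $m$-accurate, and suppose the problem is not LQ to order $p+2\le m$. Apply Propositions~\ref{prop:normal} and~\ref{prop:linear} at order $p+2$. They show that some degree $s+2$ with $1\le s\le p$ is full. By Lemma~\ref{lem:semigroup}, every degree $2+is\le m$ with $i\geq1$ is full. Because $F_0$ is onto, each full degree $j\geq3$ contributes $\dim\cH_j$ independent leading forms to $\cQ$. Richness contributes $k_2$ more. This proves (iii), and taking $p=m-2$ completes (ii).

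\emph{The exact case.} Let $\cQ$ be rich and exact, and fix $m'$. For large $m$, a full degree in $\{3,\dots,m'\}$ would force more than $\dim\cQ$ independent features. So there are coordinates $(\tilde y,\tilde v)$ in which Propositions~\ref{prop:normal} and~\ref{prop:linear} hold to order $m'$. It remains to find one analytic change of variables that works for all $m'$.

Choose $Q_i,Q_k'\in\cQ$ with quadratic parts $u_i^2$ and $x_ku_1$. By the Morse lemma with parameters, there are analytic functions $v_i=u_i+O_2$ and $y_k$ defined by
\begin{align*}
v_i^2=Q_i-\min_{u_i}Q_i\:,\qquad y_k=\partial_{u_1}Q_k'\,/\,\partial_{u_1}v_1\:.
\end{align*}
The normal form gives $v_i^2=\tilde v_i^2+O_{m'+1}$. Hence $v_i=\tilde v_i+O_{m'}$, and then $y_k=\tilde y_k+O_{m'}$. Since $m'$ is arbitrary, $y$ depends only on $x$, we have $y\circ F=Ay+Bv$, and every member of $\cQ$ equals $\Psi^\T M\Psi+a(x)$ with $\Psi=(y,v)$.

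Nonzero members of $\cQ$ have bounded order of vanishing. So the iteration that produced $Q_\star$ terminates at an exact zero of $\cR$. The formula for $c$ follows as in Proposition~\ref{prop:linear}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Expanding Definition~\ref{def:lq} shows that the problem is LQ to order three exactly when the quadratic terms of $F$ and the cubic terms of $c$ lie in the range of a linear map. Its arguments are the quadratic terms of $y$ and $v$ and the cubic term of $a$. With $N=n+d$, the codimension of the range is at least
\begin{align*}
(n-d)\binom{N+1}{2}-n\binom{n+1}{2}+\binom{N+2}{3}-\binom{n+2}{3}\;\ge\;d\binom{n+2}{2}-d\binom{n+1}{2}\;>\;0\:.
\end{align*}
Outside this range, apply Theorem~\ref{thm:main}(iii) with $p=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Since $\cQ$ is not $m$-accurate, it has greedy policies $\pi$ with gains arbitrarily near $K_\star$ and noiseless values $Q^\pi\notin\cQ+O_{m+1}$. Suppose the claim fails for such a $\pi$. Then along a sequence $\sigma\to0$ there are $Q_\sigma\to Q\in\cQ$ whose residuals are $o(\sigma^m)$ on the ball of radius $\sigma$. Their derivatives of order $m+1$ are uniformly bounded, so their Taylor polynomials of degree $m$ are also $o(\sigma^m)$ on that ball. Hence the Taylor coefficients of degrees $1,\dots,m$ tend to zero. These coefficients converge to those of the noiseless residual $(I-P_\pi)(Q-Q^\pi)$. Thus $Q^\pi=Q+O_{m+1}$, a contradiction.
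\end{proof}

\section{Analysis for Noisy Systems}\label{sec:noisy}

In this section $\theta$ and $\delta$ denote members of $\cQ$, and $h(x,\theta)=\min_u\theta(x,u)$. By the implicit function theorem, $h$ is analytic on $\R^n\times\Omega$.

\begin{lem}\label{lem:finite}
After shrinking $\Omega$, the functions $h(\cdot,\theta)$ span a finite-dimensional space $\cV$.
\end{lem}
\begin{proof}
Put $\cR(\theta,\lambda)=\lambda+\theta-c-Ph(\cdot,\theta)$, with $\theta$ taken modulo constants. By Assumption~\ref{ass:noise}(a) and dominated convergence, $\cR$ is pointwise $C^1$, with derivative $(\delta,\lambda')\mapsto\lambda'+(I-P_{\pi_\theta})\delta$. Part (b) supplies the remaining hypotheses of Lemma~\ref{lem:newton}. So all the functions $Ph(\cdot,\theta)$ lie in one finite-dimensional space. The claim follows because $P$ is injective.
\end{proof}

Given $\theta\in\Omega$ and a state $x$, define linear maps on $\cQ$ by
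\begin{align*}
b_x(\delta)=\nabla_u\delta(x,\pi_\theta(x))\:,\qquad H_x(\delta)=\nabla_u^2\delta(x,\pi_\theta(x))\:.
\end{align*}
The key consequence of Lemma~\ref{lem:finite} is that the curvature at one state controls the poles of $h$ at every other state.

\begin{lem}\label{lem:poles}
Let $x$ and $y$ be states.
\begin{enumerate}[(i)]
\item For small $\delta\in\ker b_x$, the value $h(y,\theta+\delta)$ and its derivatives in $\theta$ are polynomials in $\delta$ and the entries of $H_x(\theta+\delta)^{-1}$.
\item If $b_y$ is onto and $b_x(\delta)=b_y(\delta)=0$, then every eigenvalue of $H_y(\theta)^{-1}H_y(\delta)$ is an eigenvalue of $H_x(\theta)^{-1}H_x(\delta)$.
\end{enumerate}
\end{lem}
\begin{proof}
For small $\delta\in\ker b_x$, the minimizer at $x$ does not move. Implicit differentiation shows that every partial derivative of $h$ at $(x,\theta+\delta)$ is a polynomial of the stated kind. Members of $\cV$ are analytic, so the derivatives at $x$ span the dual of $\cV$. Thus $h(y,\cdot)$ is a finite linear combination of the functions $\partial_x^\alpha h(x,\cdot)$. This proves (i).

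For (ii), the Hessian of $h(y,\cdot)$ at $\theta+t\delta$ is
\begin{align*}
-b_y^\T\big(H_y(\theta)+tH_y(\delta)\big)^{-1}b_y\:.
\end{align*}
Since $b_y$ is onto, this rational function of $t$ has a pole at each zero of $\det(H_y(\theta)+tH_y(\delta))$. By (i), its poles are zeros of $\det(H_x(\theta)+tH_x(\delta))$. This proves the claim for nonzero eigenvalues. Replacing $\delta$ by $\delta+\theta$ shifts all eigenvalues by one and handles zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By analyticity, Assumption~\ref{ass:noise}(c) holds for all orderings of $(x_1,x_2,x_3)$ on a dense open set of triples. Fix such a triple. We prove the theorem at $x_0=x_1$.

Vary the three states and $\theta$ slightly, and put $z_i=(x_i,\pi_\theta(x_i))$. Abbreviate $b_i=b_{x_i}$ and $H_i=H_{x_i}$. The derivative of $\pi_\theta(x_i)$ in $\theta$ is $-H_i(\theta)^{-1}b_i$. So by (c), the points $z_1,z_2,z_3$ range independently over small open sets.

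\emph{Step 1: a common subspace.}
Let $E_i\subset\cQ^*$ be spanned by the components of $b_i$, and $N_i$ by the components of $b_i$ and $H_i$. These spaces depend only on $z_i$. Their dimensions are $d$ and $d+r$, where $r=d(d+1)/2$. By (c), the sum $N_i+E_j+E_k$ is direct for distinct $i,j,k$.

If $\delta$ is annihilated by $N_i+E_j$, then $H_j(\theta)^{-1}H_j(\delta)$ has only zero eigenvalues by Lemma~\ref{lem:poles}(ii). This matrix is diagonalizable, so it vanishes. Hence $N_j\subset N_i+E_j$, and $\dim(N_i\cap N_j)=r$. Moreover,
\begin{align*}
N_2\cap N_3\subset(N_1+E_2)\cap(N_1+E_3)=N_1\:.
\end{align*}
So the three pairwise intersections are the same space $N$. Each intersection omits one of the $z_i$, so $N$ is constant. We also have $N_i=E_i\oplus N$.

\emph{Step 2: the action coordinate.}
Let $\cZ\subset\cQ$ be the annihilator of $N$. Since $E_1\cap N=\{0\}$, we can choose $v_1,\dots,v_d\in\cZ$ with independent gradients in $u$ at $z_1$. Use them as action coordinates.

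A member of $\cZ$ whose gradient in $u$ vanishes at a point $z$ near $z_1$ also has vanishing Hessian there, because $N_1=E_1\oplus N$. Apply this to $\delta-\nabla_v\delta(z)^\T v$ with $\delta\in\cZ$. We find that every $\delta\in\cZ$ is affine in $v$. Thus, for each $z$ near $z_1$, the map $\delta\mapsto\nabla_v^2\delta(z)$ is an isomorphism from $\cQ/\cZ$ onto the symmetric matrices.

\emph{Step 3: the Hessians are congruent.}
Since $E_1+E_2+N$ is direct, every class in $\cQ/\cZ$ has a representative $\delta$ with $b_1(\delta)=b_2(\delta)=0$. For this representative, $H_2(\delta)$ depends only on the class and on $z_2$. Also $H_1(\delta)$ is congruent to $\nabla_v^2\delta(z_1)$. By Lemma~\ref{lem:poles}(ii), $H_1(\delta)\succeq0$ if and only if $H_2(\delta)\succeq0$. So the set of classes with $\nabla_v^2\delta(z)\succeq0$ does not depend on $z$.

Every linear bijection of the symmetric matrices that maps the semidefinite cone onto itself is a congruence \cite{schneider}. Label each class by its Hessian $H$ at a fixed base point. We conclude that
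\begin{align}
\nabla_v^2\delta(z)=J(z)^\T HJ(z) \label{eq:congruence}
\end{align}
for an invertible matrix $J(z)$. It is unique up to sign, and so can be chosen analytic locally.

\emph{Step 4: the cubic terms.}
Fix $x$, and take all derivatives in $v$. For $H=\xi\xi^\T$, equation \eqref{eq:congruence} gives
\begin{align*}
D^3\delta[e,e,e']=2(\xi^\T Je)\big(\xi^\T(\partial_{e'}J)e\big)\:.
\end{align*}
So the cubic form $e\mapsto D^3\delta[e,e,e]$ has zero gradient wherever $\xi^\T Je=0$. By the product rule, that gradient also equals $2(\xi^\T(\partial_eJ)e)J^\T\xi$. Hence $(\partial_eJ)e$ is parallel to $Je$ for every $e$. The quadratic map $e\mapsto J^{-1}(\partial_eJ)e$ is therefore $\omega(e)e$ for a linear form $\omega$, which may depend on $v$. For every $\delta\in\cQ$ we obtain
\begin{align}
D^3\delta[e,e,e]=2\omega(e)\,D^2\delta[e,e]\:. \label{eq:cubic}
\end{align}

\emph{Step 5: $\omega$ vanishes.}
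Let $G$ be the local Legendre transform of $g=Q_\star(x,\cdot)$ in the coordinate $v$. Take $\theta=Q_\star$, and let $\delta$ range over the annihilator of $N_2$. Such a $\delta$ is affine in $v$, and its slope at $x$ is arbitrary because $E_1\cap N_2=\{0\}$. By Lemma~\ref{lem:poles}(i), applied at $x_2$, the value $h(x,Q_\star+\delta)$ is a polynomial in $\delta$. Hence $G$ is a polynomial.

At corresponding points and for $e=(\nabla^2G)p$, Legendre duality gives $D^2G[p,p]=D^2g[e,e]$ and $D^3G[p,p,p]=-D^3g[e,e,e]$. So \eqref{eq:cubic} becomes
\begin{align*}
G_{ijk}=w_iG_{jk}+w_jG_{ik}+w_kG_{ij}\:,\qquad w(p):=-\tfrac23\,\omega\big((\nabla^2G)p\big)\:.
\end{align*}
Put $\Delta=\det\nabla^2G$. Contracting with $(\nabla^2G)^{-1}$ gives $\partial_i\log\Delta=(d+2)w_i$. We obtain the polynomial identity
\begin{align}
(d+2)\,\Delta\,D^3G[p,p,p]=3\,D\Delta[p]\,D^2G[p,p]\:. \label{eq:det}
\end{align}

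Suppose that $\Delta$ is not constant. Then it has a complex zero $p_0$, of some order $\nu\ge1$. Let $k$ be the lowest degree at least two that appears in the expansion of $G$ at $p_0$. Then $\nu\ge d(k-2)$. Evaluate \eqref{eq:det} at $p_0+p$ in the direction $p$, and compare the lowest order terms using Euler's identity. This gives
\begin{align*}
(d+2)(k-2)=3\nu\ge3d(k-2)\:.
\end{align*}
Since $\nu\geq1$, we have $k>2$ and so $d\le1$, a contradiction.

Thus $\Delta$ is constant and $\omega=0$. By \eqref{eq:cubic}, every member of $\cQ$ is quadratic in $v$, so $J$ depends only on $x$. The coordinate $J(x)v$ gives \eqref{eq:lqform}.
\end{proof}

\section{Analysis for Bellman Complete Extensions}\label{sec:extend}

Let $\cV$ now be the space of continuous functions $V$ of polynomial growth with $PV\in\cQ$. Applying completeness to $\norm{u}^2$ shows that $c\in\cQ$. Next, apply it to $\norm{u-Kx-k}^2+tQ$ for small $t$, divide the minimum by $t$, and let $t\to0$. By dominated convergence,
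\begin{align}
Q(x,Kx+k)\in\cV\qquad\text{for all }Q\in\cQ,\ K\in\R^{d\times n},\ k\in\R^d\:. \label{eq:affine}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:extend}(i)]
Choose points $z_i$ and a basis $\phi_i$ of $\cQ$ with $\phi_i(z_j)=\mathbf 1\{i=j\}$. For a given $z$, put
\begin{align*}
\nu=P(\cdot\,|\,z)-\sum_i\phi_i(z)P(\cdot\,|\,z_i)\:.
\end{align*}
This signed measure annihilates $\cV$. Let $H$ be an entry of $\nabla_u^2Q$. Differentiating \eqref{eq:affine} twice in $k$ gives $\int H(x,Kx+k)\,d\nu(x)=0$.

The same holds for a Gaussian smoothing $H_\epsilon$ of $H$ in $u$, all of whose derivatives in $u$ are bounded. Take $Kx=t\,e\,\ell(x)$ and differentiate $j$ times at $t=0$. The function
\begin{align*}
k\mapsto\int\ell(x)^jH_\epsilon(x,k)\,d\nu(x)
\end{align*}
has vanishing $j$-th derivative in every direction $e$. It is bounded, so it is constant. Letting $\epsilon\to0$, all moments of the measure $(H(x,k)-H(x,0))\,d\nu(x)$ vanish. This measure has an exponential moment, so it is zero.

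If some $Q$ is not quadratic in $u$, then some $H(\cdot,k)-H(\cdot,0)$ is a nonzero analytic function. Its zero set is Lebesgue null, and $\nu$ has a density. So $\nu=0$ for every $z$, and the problem is a linear MDP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extend}(ii)]
By controllability, $F$ is a submersion at some point, so its range has an interior point. Thus $P$ is injective and $\cV$ is finite-dimensional. This excludes a linear MDP. By (i), every $Q\in\cQ$ equals $a(x)+2b(x)^\T u+u^\T H(x)u$.

We first show that $H$ is constant. The minimum of $\norm{u}^2-2p^\T u+tQ$ has quadratic part $-p^\T(I+tH(x))^{-1}p$ in $p$. Expanding in $t$, the entries of every power of $H$ lie in $\cV$. These powers are linearly dependent, so the eigenvalues of $H(x)$ lie in a finite set and are constant by continuity. The same holds for $H(x)+M$ with $M$ constant. Thus $\mathrm{tr}\,(H(x)+M)^2$ is constant in $x$ for every $M$, and $H$ is constant.

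Let $\cB$ be the span of all components of the functions $b$. By \eqref{eq:affine}, $\cV$ contains the quadratic polynomials, every $a$, and $\cB$ and $x_i\cB$ for all $i$. So $F_i$ and $F_iF_j$ lie in $\cQ$. Since $F_i^2$ is quadratic in $u$ with constant Hessian, $F=f(x)+Bu$ for a constant matrix $B\ne0$. Let $B_j$ be a nonzero row. The terms of $F_j^2$ and $F_iF_j$ that are linear in $u$ show that $f_j\in\cB$, and then that every $f_i\in\cB$.

Write $\tilde V$ for the Gaussian convolution of $V$, so that $PV=\tilde V\circ F$. Let $V\in\cV$ and $0\ne\beta\in\range B$. Then $(\partial_\beta\tilde V)\circ f\in\cB$. Also $\partial_\beta^2\tilde V$ is constant on the range of $F$. By analyticity and injectivity of the convolution, $\partial_\beta^2V$ is constant.

Apply these facts to $V=g$ and $V=x_ig$, where $g\in\cB$ and $\beta_i\ne0$. Both $\partial_\beta^2g$ and $x_i\partial_\beta^2g+2\beta_i\partial_\beta g$ are constant. Differentiating the latter along $\beta$ gives $\partial_\beta^2g=0$, and so $\partial_\beta g$ is constant. Since $\partial_\beta(x_ig)=\beta_ig+x_i\partial_\beta g$, we also get $\tilde g\circ f\in\cB$.

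Let $D$ be the space of directions along which every $g\in\cB$ has constant derivative. We have shown that $D\supset\range B$. Let $A$ be the Jacobian of $f$ at the controllable point. For $\beta\in D$ we have $\partial_\beta f=A\beta$ everywhere, so
\begin{align*}
(\partial_{A\beta}\tilde g)\circ f=\partial_\beta(\tilde g\circ f)
\end{align*}
is constant. The function $\partial_{A\beta}\tilde g$ is also invariant along $\range B$. It is therefore constant on the range of $F$, and hence everywhere. So $AD\subset D$, and controllability gives $D=\R^n$. Thus $\cB$ consists of affine functions, and $F$ is affine and onto.

Finally, let $D'$ be the space of directions along which every $a$ has an affine derivative. The function $\tilde a\circ F$ lies in $\cQ$. Differentiating it in $u$ shows that $D'\supset\range B$. Differentiating it in $x$ along $D'$ shows that $AD'\subset D'$. Hence $D'=\R^n$. Every member of $\cQ$, including $c$, is therefore a polynomial of degree at most two.
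\end{proof}

\end{document}
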